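# Lattice Reduction in Matrix Multiplication Time per Bit of Conditioning and a Deterministic Column-wise Rescaling Algorithm for Sparse von Neumann Problems

Claude

*Autonomous unpublished manuscript*

Column-wise rescaling makes the von Neumann algorithm polynomial, at the price of dense projection matrices. We replace these matrices by reduced bases of small lattices, and prove two deterministic bounds in the bit model. First, a lattice basis of dimension $r$ and condition number at most $2^p$ can be reduced in $\tilde O(r^\omega p)$ bit operations, so that it approximates all successive minima within $2^{O(r)}$. Here $\omega$ is any constant above the matrix multiplication exponent. To our knowledge, bounds of this form had been derived only under heuristic assumptions. Second, consider a von Neumann problem with an integral $m\times n$ matrix having at most $N$ nonzeros, where $m\le n\le N$. We find an $\epsilon$-solution or a certificate of infeasibility in $O(nN+n^{3/2}N^{1-1/\omega})$ bit operations, times a polylogarithmic factor in $n$, $1/\epsilon$ and the largest entry. For $N=O(n)$, the exponent of $n$ is below $2.08$.

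## 1 Introduction

For an integral $m\times n$ matrix $A$, the von Neumann problem asks for a solution of

$$Ax=0,\qquad e^Tx=1,\qquad x\ge 0, \tag{1}$$

where $e$ is the vector of ones. Its alternative system is the perceptron problem

$$A^Ty>0. \tag{2}$$

An *$\epsilon$-solution* of (1) is a vector $x\ge0$ with $e^Tx=1$ and $\|Ax\|\le\epsilon$. We assume that $A$ has at most $N$ nonzeros, each at most $a\ge1$ in absolute value, that $m\le n\le N$ and $n\ge2$, and that $0<\epsilon\le\frac12$. We write $\ell=\log(na/\epsilon)$. Throughout, $\omega\le3$ is a constant larger than the exponent of matrix multiplication. One may take $\omega=2.372$ [1], and a recent preprint [21] allows any $\omega>9/4$.

An iteration of the von Neumann algorithm [6] costs only $O(N)$ operations, but the number of iterations is not polynomial in $\ell$. Li, Roos and Terlaky [18] adapted Chubanov's method [3] to obtain a polynomial variant; see also [5, 22]. Their algorithm rescales columns of $A$ and recomputes a dense projection matrix after each rescaling. Sparsity, the main attraction of the original algorithm, is thereby lost.

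When $m$ is comparable to $n$, the fastest general interior point methods also rely on dense matrices. Following Cohen, Lee and Song [4], Jiang, Kyng and Zöcklein [12] reached matrix multiplication time in expectation. Ghadiri, Peng and Vempala [11] analyzed the bit complexity of such methods, and their sparse variant improves on matrix multiplication only if its exponent exceeds $2.5$. Different bounds apply when $n\gg m$ [16].

A single sparse linear system can be solved faster. After the work of Peng and Vempala [23], Kelner [13] showed that nearly $nN$ bit operations suffice, up to logarithms of the condition number and the accuracy. A rescaling algorithm, however, needs many projections, each depending on the previous ones. Over finite fields, block Krylov methods share the work among many right-hand sides [9]. In the integer counterpart that we develop, the central step is lattice basis reduction, and the proven bounds for that step are too large.

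The LLL algorithm [17] reduces an $r$-dimensional basis with approximation factor $2^{O(r)}$. Block methods [15, 25] and quasi-linear precision management [20] led to the bound of Neumaier and Stehlé [19]: $O(r^{4+\varepsilon}L^{1+\varepsilon})$ bit operations for $L$-bit entries and any $\varepsilon>0$. Kirchner, Espitau and Fouque [14] and Ryan and Heninger [24] designed recursive algorithms whose cost is essentially one matrix multiplication per bit of the condition number. Both analyses rest on heuristic assumptions.

Our first result proves such a bound without assumptions (Theorem 3.1). A basis with condition number at most $2^p$ is reduced deterministically in $\tilde O(r^\omega p)$ bit operations, and its $i$-th vector is then within $2^{O(r)}$ of the $i$-th successive minimum. For a basis in Hermite normal form with $L$-bit entries, this is $\tilde O(r^\omega(L+r))$. For an arbitrary integral basis it is $\tilde O(r^{\omega+1}L)$. The output need not be LLL-reduced, and the constant in $2^{O(r)}$ is larger than that of LLL.

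The recursion on projected blocks at reduced precision comes from [14, 24]. The new ingredient is a dichotomy: one sweep over the blocks either nearly sorts the Gram–Schmidt norms, or lowers the LLL potential enough to pay for itself.

Our second result is a deterministic column-wise rescaling algorithm (Theorem 7.1). It returns an $\epsilon$-solution of (1) or a solution of (2) in

$$\bigl(nN+n^{3/2}N^{1-1/\omega}\bigr)\,\ell^{O(1)}$$

bit operations. For $N=O(n)$ the exponent of $n$ is $5/2-1/\omega$. This is less than $\omega$ for every $\omega>2$. It is below $2.08$ by [1], below $2.06$ by [21], and equal to $13/6$ for $\omega=3$. The bound is polynomial in $\ell$, so the gain concerns high accuracy with $\ell=n^{o(1)}$, rather than worst-case exact solution.

Section 2 collects the tools that we cite. Section 3 treats lattice reduction, and Section 4 uses it to compute projections. Section 5 gives a new von Neumann Procedure, Section 6 the rescaling algorithm, and Section 7 its complexity.

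## 2 Preliminaries

Logarithms are binary and norms are Euclidean or spectral. Absolute values and maxima of vectors are taken coordinate-wise. The symbol $\tilde O$ hides powers of the logarithms of dimensions and bit lengths.

For a basis $B=(b_1,\dots,b_r)$, let $b_i^*$ be its Gram–Schmidt vectors and $\lambda_i$ the successive minima of its lattice. It is standard that $\lambda_i\ge\min_{j\ge i}\|b_j^*\|$. Since $\|b_i^*\|$ is the distance of $b_i$ from a subspace, multiplying $B$ on the left by a matrix with singular values in $[1-\zeta,1+\zeta]$ changes each $\|b_i^*\|$ by a factor in that interval.

We use three known facts.

**(F1)** [7] Consider $k\times k$ matrices with $O(p)$-bit fixed-point entries, where $p\ge k$. Each of the following takes $\tilde O(k^\omega p)$ bit operations:

- computing a product;
- computing $Q'$ and an upper triangular $T$ with $\|X-QT\|\le2^{-p}$ and $\|Q'-Q\|\le2^{-p}$ for some orthogonal $Q$;
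- inverting a triangular matrix to within $2^{-p}$, if its inverse has norm $2^{O(p)}$.

**(F2)** On $p$-bit inputs, $\tilde O(p)$ bit operations suffice for greatest common divisors, for the last convergent with denominator below a given bound [10], and for a two-dimensional lattice basis that starts with a shortest vector [26].

**(F3)** [2] An $r$-dimensional lattice $\Lambda$ and its dual satisfy $\lambda_i(\Lambda)\lambda_{r+1-i}(\Lambda^*)\le r$.

Call a $k\times k$ upper triangular matrix $T$ with positive diagonal *normalized* if $\bar T=\operatorname{diag}(T)^{-1}T$ and its inverse have norm at most $(k+1)^{\lceil\log k\rceil}=2^{O(k)}$. The next lemma is Seysen's size reduction [27], in the form used in [14].

**Lemma 1.** *Let $X$ be $k\times k$ with $\|X\|,\|X^{-1}\|\le2^p$, where $p\ge k$, and let its entries be available to $O(p)$ binary places. In $\tilde O(k^\omega p)$ bit operations one can compute a unimodular $S$ and a normalized $T=\Phi XS$. Both have $O(p)$-bit entries, and the singular values of $\Phi$ are within $2^{-p}$ of $1$.*

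*Proof.* By (F1), with a constant multiple of $p$ bits, we obtain a triangular $T_0=\Phi X$ with positive diagonal. Split it into halves as $T_0=\begin{pmatrix}T_1&Z\\0&T_2\end{pmatrix}$. Recursively find unit upper triangular integral $S_i$ such that $T_iS_i$ is normalized.

Using an approximate inverse, find an integral $K$ such that the entries of $E=(T_1S_1)^{-1}ZS_2-K$ are at most $1$ in absolute value. Then

$$T_0\begin{pmatrix}S_1&-S_1K\\0&S_2\end{pmatrix}=\begin{pmatrix}T_1S_1&0\\0&T_2S_2\end{pmatrix}\begin{pmatrix}I&E\\0&I\end{pmatrix}.$$

The last factor and its inverse have norm at most $k+1$, so the product is normalized. The entries of $S_i=T_i^{-1}(T_iS_i)$ have $O(p)$ bits at every level, and (F1) gives the cost. □

## 3 The lattice reduction procedure

### 3.1 Profiles and exchanges

The *profile* of a basis is the sequence $\beta_i=\log\|b_i^*\|$. For an interval $I$ of indices, put

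$$\operatorname{drop}(I)=\max_{i\le j\text{ in }I}(\beta_i-\beta_j),\qquad \operatorname{range}(I)=\max_I\beta-\min_I\beta .$$

Our goal is a drop of $O(r)$.

Suppose that $\beta_i-\beta_{i+1}\ge1$. An *exchange at $i$* reduces the two-dimensional lattice obtained by projecting $b_i,b_{i+1}$ orthogonally to the earlier vectors. The logarithm of its minimum lies between $\beta_{i+1}$ and $\frac12(\beta_i+\beta_{i+1})+\frac14\log\frac43$. Hence, for some $t\in[\frac13,1]$, an exchange acts as

$$(\beta_i,\beta_{i+1})\ \mapsto\ \bigl((1-t)\beta_i+t\beta_{i+1},\ t\beta_i+(1-t)\beta_{i+1}\bigr). \tag{3}$$

Two properties follow.

**(M)** Exchanges inside $I$ never increase the maximum of $\beta$ over a prefix of $I$, and never decrease its minimum over a suffix. In particular, they increase neither the drop nor the range of $I$.

**(P)** An exchange at $i$ lowers $\pi_i=\beta_1+\dots+\beta_i$ and leaves every other $\pi_j$ unchanged.

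The *gain* of a part of the computation is the decrease of $\sum_i\pi_i$ during that part.

### 3.2 The procedure

Assume $r\ge2$. Put $g=\lceil10\log r\rceil$ and $\theta(k)=2k^{1+1/\log r}$, so that $2k\le\theta(k)\le4k$ for $k\le r$.

For an interval $I$ of length $k\ge g^2$, put $h=\lfloor k/g^2\rfloor$ and $w=gh$. Cover $I$ from left to right by *windows* $J_0,\dots,J_q$ of length $w$, with consecutive windows overlapping in exactly $h$ indices. The last window is cut off at the end of $I$, and $q$ is minimal. The overlaps $S_j=J_{j-1}\cap J_j$ are disjoint, and

$$w\le k/g,\qquad (q+1)w\le(1+3/g)k,\qquad q=O(g). \tag{4}$$

**Algorithm 1** Reduce($I$), where $k=|I|$

```
 1  if drop(I) ≤ θ(k) then return
 2  δ = range(I)/50
 3  while drop(I) > max{θ(k), δ} do                     ▷ one pass
 4      if k < g² then
 5          exchange at an i with i, i+1 ∈ I and β_i − β_{i+1} largest
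 6      else                                            ▷ a sweep
 7          Reduce(J_0), ..., Reduce(J_q), then Reduce(J_q), ..., Reduce(J_0)
 8  if drop(I) > θ(k) then
 9      for the integers j, in increasing order, do
10          I_j = the indices of I from the first with β_i ≥ jδ
                  to the last with β_i ≤ (j+1)δ
11          if I_j ≠ ∅ then Reduce(I_j)
```

Only $O(1)$ values of $j$ can give a nonempty $I_j$. Line 1 is evaluated by the caller. From now on, a *call* means one that gets past line 1. If its initial range is $\Delta$, then $\Delta>2k$, and we define its *weight* as $k^\omega\Delta$.

**Working matrices.** Let $\|B\|,\|B^{-1}\|\le2^p$ with $p\ge r$. The input $B$ is normalized at precision $O(p)$ before and after Reduce($\{1,\dots,r\}$).

Each call keeps its own normalized $k\times k$ matrix $T$. It is scaled by a recorded power of two so that its least diagonal entry is about $1$, and is stored with $O(\Delta+\log(rp))$ bits. To start a child on $J$, the caller copies the block $T_{JJ}$ and normalizes it. It then scales the copy, rounds it to the child's precision, and normalizes it again. When the child returns, the caller applies all column operations made on that copy to its own columns $J$, and normalizes $T$. An exchange is applied in the same way, using (F2).

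Each rounding or normalization multiplies one working matrix on the left by a matrix with singular values in $[1-\zeta,1+\zeta]$. We choose the precision so that $\zeta=(rp)^{-c}$ for a large constant $c$.

**Control of errors.** Define the *actual profile* by reading each index from the innermost active working matrix that contains it. Apart from exchanges, it changes only through roundings and normalizations. Each of these moves an entry by at most $2\zeta$ when it is made, and by at most $2\zeta$ more when its matrix is discarded. For now, assume that these disturbances total at most $1/20$. We verify this in Theorem 3.1.

Define an *ideal profile* that starts at the actual one, ignores the disturbances, and undergoes (3) with the same $t$ at each exchange. Since (3) does not expand the maximum norm, the two profiles stay within $1/20$ of each other. The algorithm reads logarithms to within $1/20$, so its *readings* are within $0.1$ of the ideal profile.

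The readings in line 5 have $\beta_i-\beta_{i+1}>2$. Hence the exchange is admissible, and (M) and (P) hold exactly for the ideal profile. Below, $\beta$ and all gains refer to the ideal profile.

By (M), a working matrix and its inverse have norm $2^{O(\Delta)}$ throughout its call. The accumulated unimodular transformation and its inverse therefore have $O(\Delta)$-bit entries. By Lemma 1, each child or exchange costs its caller $\tilde O(k^\omega\Delta)$ bit operations, excluding the child's own work.

**Lemma 2.** *When Reduce($I$) returns, $\operatorname{drop}(I)\le\theta(k)+1$.*

*Proof.* We use induction on the order in which the calls return. If lines 9–11 are not executed, the last test gives the claim.

Otherwise, suppose that the final profile has $\beta_i-\beta_{i'}>\theta(k)+1$ with $i<i'$. Choose $j$ with $j\delta\le\beta_{i'}+0.1\le(j+1)\delta$. By (M), just after $j$ was processed, some $i_1\le i$ had value at least $\beta_i$, and some $i_2\ge i'$ had value at most $\beta_{i'}$.

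Entries before the left endpoint of $I_j$ were smaller than $j\delta+0.1$. Entries after its right endpoint were larger than $(j+1)\delta-0.1$. Hence $i_1,i_2\in I_j$. This contradicts the induction hypothesis, since $\theta$ is increasing. □

The next lemma is the dichotomy mentioned in the introduction.

**Lemma 3.** *After a sweep with gain $\Gamma$,*

$$\operatorname{drop}(I)\le(q+1)\bigl(\theta(w)+1+16\Gamma/h^2\bigr).$$

*Proof.* Put $\varepsilon=8\Gamma/h^2$, $\theta'=\theta(w)+1$ and $\sigma=\theta'+2\varepsilon$.

Consider an overlap $S_j=\{s+1,\dots,s+h\}$. By (P), among the first $\lceil h/4\rceil$ of the indices $s,\dots,s+h$ there is an $i$ for which $\pi_i$ decreases by at most $4\Gamma/h$ during the sweep. There is also such an $i'$ among the last $\lceil h/4\rceil$, and $i'-i\ge h/2$.

Thus the mean $(\pi_{i'}-\pi_i)/(i'-i)$ stays within $\varepsilon$ of its initial value $\mu_j$. At every moment of the sweep we therefore have

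$$\min_{S_j}\beta\le\mu_j+\varepsilon,\qquad \max_{S_j}\beta\ge\mu_j-\varepsilon. \tag{5}$$

Both $S_j$ and $S_{j+1}$ lie in $J_j$, so Lemma 2 and (5) give $\mu_j\le\mu_{j+1}+\sigma$. Likewise, after the forward call on $J_j$, every entry of $J_j\setminus S_{j+1}$ is at most $\mu_{j+1}+\sigma$. These entries are not touched again in the forward half. At its end, and by (M) from then on,

$$\text{every entry of } I \text{ before } S_j \text{ is at most } \mu_j+j\sigma. \tag{6}$$

Now take $i<i'$ in $I$, and let $J_j$ be the last window of the backward half that contains $i'$. Consider the moment when Reduce($J_j$) returns. The value $\beta_{i'}$ is then final. By (M), the final value of $\beta_i$ is at most the current value of some $\beta_{i_1}$ with $i_1\le i$.

If $i_1\in J_j$, then $\beta_{i_1}-\beta_{i'}\le\theta'$. Otherwise $j\ge1$, the index $i_1$ precedes $S_j$, and $i'$ follows $S_j$. Then $\beta_{i_1}\le\mu_j+j\sigma$ by (6), while $\beta_{i'}\ge\mu_j-\sigma$ by (5) and Lemma 2. In both cases the difference is at most $(q+1)\sigma$. □

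### 3.3 Complexity of the procedure

**Lemma 4.** *In a call of length $k$ and initial range $\Delta$, every pass except the last has gain $\Omega(k^2\Delta/g^6)$.*

*Proof.* Let $\Theta=\max\{\theta(k),\delta\}$. If $k<g^2$, the exchange has gain $\Omega(\Theta/k)$ by (3), which suffices.

Let $k\ge g^2$. We have $\theta(w)+1\le(1+1/g)\theta(w)$ and $g^{-1/\log r}\le\exp(-10/g)$. With (4), this gives

$$(q+1)(\theta(w)+1)\le\Bigl(1+\frac3g\Bigr)\Bigl(1+\frac1g\Bigr)\exp\Bigl(-\frac{10}g\Bigr)\theta(k)\le\Bigl(1-\frac1g\Bigr)\Theta .$$

If another pass follows, the drop still exceeds $\Theta-0.2$. By Lemma 3,

$$16(q+1)\Gamma/h^2\ge\Theta/g-0.2\ge\Theta/(2g).$$

The claim follows from $h\ge k/(2g^2)$, $q=O(g)$ and $\Theta\ge\Delta/50$. □

**Lemma 5.** *Consider a call of weight $\mathcal W$. The children in one sweep have total weight at most $0.3\,\mathcal W$. The children in line 11 have total weight at most $0.24\,\mathcal W$.*

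*Proof.* Every child has range at most $\Delta+0.4\le1.1\Delta$. By (4) and $g\ge10$, one sweep contributes at most

$$2(q+1)w^\omega\cdot1.1\Delta\le2.86\,\mathcal W/g\le0.3\,\mathcal W.$$

If line 9 is reached, then $\delta>4$, and the drop is at most $\delta+0.2$ from then on. The readings on $I_j$ thus have range at most $3\delta+0.8\le4\delta$.

For $i\in I$, let $P_i$ and $P'_i$ be the prefix maximum and the suffix minimum at $i$ when line 9 is reached. Then $P_i-P_i'\le\delta+0.2$. By (M), $i\in I_j$ implies

$$P_i'-\delta-0.1\le j\delta\le P_i+0.1,$$

which allows at most three values of $j$. Hence $\sum_j|I_j|^\omega\le3k^\omega$, and the total weight is at most $12\delta k^\omega=0.24\,\mathcal W$. □

**Theorem 3.1.** *Let $B$ be a real $r\times r$ matrix with $\|B\|,\|B^{-1}\|\le2^p$, where $p\ge1$, whose entries are available to $O(p)$ binary places. A deterministic algorithm computes, in $\tilde O(r^\omega p)$ bit operations, a unimodular $U$ such that the basis $BU=(b_1,\dots,b_r)$ satisfies*

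$$\|b_i^*\|\le2^{4r+2}\|b_j^*\|\quad(i<j),\qquad \|b_i\|\le2^{O(r)}\lambda_i\quad(1\le i\le r).$$

*The entries of $U$ and $U^{-1}$ have $O(p)$ bits.*

After scaling, $p$ may be any upper bound on the logarithm of the condition number.

*Proof.* If $p<r$ or $r=1$, take $U=I$. Otherwise run Algorithm 1.

Consider any finite initial part of the run in which the disturbances total at most $1/20$. For a call $C$, let $\mathcal W_C$ be its weight and $\nu_C$ the number of its passes other than the last one started. Lemma 5 gives

$$\sum_C\mathcal W_C\le O(r^\omega p)+\sum_C(0.54+0.3\,\nu_C)\,\mathcal W_C. \tag{7}$$

By Lemma 4, a pass counted in $\nu_C$ with gain $\Gamma$ satisfies $\mathcal W_C=O(g^6r^{\omega-2}\Gamma)$. The lengths of nested passes shrink by a factor of at least $g$, so each exchange lies in at most $1+\log r$ passes. By (M), the gain of the whole run is $O(r^2p)$. Consequently

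$$\sum_C\nu_C\mathcal W_C=O(g^7r^\omega p),$$

and (7) gives the same bound for $\sum_C\mathcal W_C$.

A call makes $O(g(1+\nu_C))$ roundings and normalizations. Their total number is thus at most a fixed polynomial in $rp$, independent of $c$. For large $c$, the disturbances never reach $1/20$. So the run terminates, at total cost $\tilde O\bigl(\sum_C(1+\nu_C)\mathcal W_C+r^\omega p\bigr)=\tilde O(r^\omega p)$.

Lemma 2 gives the first inequality. The final working matrix is normalized and equals $\Phi BU$, where $\Phi$ has singular values in $[\frac12,2]$. This bounds $U$ and $U^{-1}$, and it gives

$$\|b_i\|\le2^{O(r)}\max_{j\le i}\|b_j^*\|\le2^{O(r)}\min_{j\ge i}\|b_j^*\|\le2^{O(r)}\lambda_i.\qquad□$$

## 4 The projection procedure

Let $F$ be an integral matrix with $m\le N$ rows, at most $N$ columns and at most $N$ nonzeros. Let $R\ge\max\{2,m,\|F\|^2\}$ be a power of two, and put

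$$C=I+RFF^T.$$

We approximate $C^{-1}b$ for a sequence of integral vectors $b$ with $\|b\|\le R$. Symbols introduced in this section are local to it.

### 4.1 Lifting

Following Kelner [13], we use the congruence $C\equiv I\pmod R$ in Dixon's lifting [8]. Let $W$ be a power of $R$, and let $f_0,f_1,\dots$ be the base-$R$ digit vectors of an integral vector $f$ modulo $W$. Starting from $c_0=0$, put

$$z_j=(f_j+c_j)\bmod R,\qquad c_{j+1}=(f_j+c_j-Cz_j)/R .$$

The carries are integral and have $O(\log R)$ bits. After $\log_RW$ steps, the vector $z=\sum_jR^jz_j$ satisfies $Cz\equiv f\pmod W$. We call $z$ the *lift* of $f$. It costs $\tilde O(N\log W)$ bit operations.

In general, recovering $C^{-1}f$ takes about $m$ digits. We use only about $m/\sigma$, where

$$\sigma=\bigl\lfloor\min\{\sqrt m,N^{1/\omega}\}\bigr\rfloor,\qquad Y=R^{\lceil6m/\sigma\rceil},\qquad W=Y^{6c}.$$

Here $c$ is a large integer constant, and the constants hidden in $Y^{O(1)}$ will not depend on it. Note that $Y\ge\max\{R^6,16^\sigma\}$ and $\det C<R^{3m}\le Y^{\sigma/2}$.

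### 4.2 The procedure

We keep a sparse integral matrix $V$, initially empty, from one right-hand side to the next. The idea is to add to a large multiple of $b$ a much smaller combination of the columns of $V$, so that the resulting system has a solution with a small denominator. If this fails, we learn a new column for $V$.

**Algorithm 2** One attempt to compute $C^{-1}b$

1. Let $Z=[V,b]$ have $k$ columns. Form the symmetric matrix $H=Z^TC^{-1}Z\bmod W$, lifting only the new columns.
2. Reduce the lattice $\Lambda=\{(y,t)\in\mathbb Z^{2k}:t\equiv Hy\pmod W\}$ by Theorem 3.1.
3. Find $(y,t)\in\Lambda$, written with $y=(y_V,y_b)$, such that
$$\|y_V\|\le Y^{O(1)}W^{1/2},\qquad \tfrac12W^{2/3}\le\|(y,t)\|\le3W^{2/3}. \tag{8}$$
4. Compute the lift $z$ of $f=Zy$. For each $i$, look for a fraction $\rho_i$ with denominator at most $Y$ and $|z_i/W-\rho_i|\le Y^{-10}$.
5. If all $\rho_i$ exist and their least common denominator is at most $Y$, **return** $(z-W\rho)/y_b$, rounded to $O(\log R)$ binary places. Otherwise, append to $V$ the vector $v$ of Lemma 8 and **try again**.

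We will see that $k\le\sigma$ and that the entries of $V$ are at most $Y$. Hence $\|Z\|\le Y^2$.

**Lemma 6.** *Steps 2 and 3 can be carried out in $\tilde O(k^\omega\log W)$ bit operations.*

*Proof.* The basis $\begin{pmatrix}I&0\\H&WI\end{pmatrix}$ and its inverse have norm at most $W^2$, so Theorem 3.1 applies with $p=O(\log W)$.

Since $H$ is symmetric, $\Lambda^*=W^{-1}\{(-t,y):(y,t)\in\Lambda\}$. By (F3), $\lambda_k^2\le\lambda_k\lambda_{k+1}\le2kW$. Thus the first $k$ reduced vectors have length at most $Y^{O(1)}W^{1/2}$. They form a matrix $E$ whose least singular value is at least $W^{-O(1)}$.

Let $E_1$ consist of the $k-1$ rows of $E$ that belong to $y_V$. Apply the QR factorization of (F1) to $[E_1^T,0]$. The last column of $Q'$ is a nearly unit vector $\xi$, and $O(\log W)$ bits of precision make $\|E_1\xi\|\le\|E\xi\|/W$.

Scale $\xi$ so that $W^{2/3}\le\|E\xi\|\le2W^{2/3}$, and round it to an integral vector $\xi'$. Then $(y,t)=E\xi'$ satisfies (8). □

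For the analysis, put $x=(z-C^{-1}f)/W$. Since $Cz\equiv f\pmod W$, we have $x\in C^{-1}\mathbb Z^m$. Moreover, $Z^Tz\equiv t\pmod W$. By (8) and $\|C^{-1}\|\le1$, for large $c$,

$$\|x-z/W\|\le Y^{-20},\qquad Z^Tx\equiv\psi\pmod{\mathbb Z^k},\qquad \|\psi\|\le Y^{-20}, \tag{9}$$

where $\psi=(t-Z^TC^{-1}f)/W$.

**Lemma 7.** *A vector returned in step 5 is within $R^{-10}$ of $C^{-1}b$.*

*Proof.* Let $D\le Y$ be the common denominator. The vector $DC(x-\rho)$ is integral and has norm less than $1$. Hence $x=\rho$, and $C^{-1}f=z-W\rho$.

By (9), $D\psi$ is also integral and has norm less than $1$. Thus $t=Z^TC^{-1}Zy$, and $\|t\|\le Y^4\|y\|$. Now (8) gives $|y_b|\ge W^{2/3}Y^{-5}$. Therefore

$$\|C^{-1}f/y_b-C^{-1}b\|\le\|Vy_V\|/|y_b|\le Y^{O(1)}W^{-1/6}.$$

This leaves room for the final rounding when $c$ is large. □

**Lemma 8.** *If an attempt fails, then $\tilde O(m\log W)$ bit operations yield an integral $v$, with at most $1+\log Y$ nonzeros and entries at most $Y$, such that*

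$$\operatorname{dist}(j\,v^Tx,\mathbb Z)>2Y^{-11}\qquad(1\le j<Y). \tag{10}$$

*Proof.* If some $\rho_i$ does not exist, take $v=e_i$ and use (9).

Otherwise, start with $v=0$ and scan the coordinates. We keep the denominator $D$ of $v^T\rho$ equal to the least common multiple of the denominators scanned so far.

Suppose that the next denominator $D'$ does not divide $D$. Let $D''$ be the product of those maximal prime-power divisors of $D'$ that do not divide $D$. It is computed as

$$D''=\gcd\bigl(D',(D'/\gcd(D,D'))^{\log Y}\bigr),$$

with the power taken modulo $D'$. Set $v_i=D'/D''$. Then $v_i\rho_i$ has denominator $D''$, and a comparison prime by prime shows that $v^T\rho$ now has denominator $\operatorname{lcm}(D,D')$.

Each such change at least doubles $D$. Stop as soon as $D>Y$, so that $D\le Y^2$. For $1\le j<Y$, the distance of $jv^T\rho$ from $\mathbb Z$ is at least $Y^{-2}$, while $|jv^T(x-\rho)|\le2Y^{-7}$. □

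### 4.3 Complexity of the procedure

**Lemma 9.** *Over the whole sequence of right-hand sides, fewer than $\sigma$ attempts fail.*

*Proof.* The group $\mathcal G=C^{-1}\mathbb Z^m/\mathbb Z^m$ has $\det C$ elements. Let $\mathcal B_\gamma(V)$ be the set of $x'\in\mathcal G$ for which every coordinate of $V^Tx'$ is within $\gamma$ of an integer. Fix $\gamma=Y^{-11}$.

Consider a failure that occurs while $V$ has fewer than $\sigma$ columns. By (10), the $Y$ translates $\mathcal B_\gamma([V,v])+jx$, for $0\le j<Y$, are disjoint. By (9), they all lie in $\mathcal B_{2\gamma}(V)$.

Split the cube of admissible values of $V^Tx'$ for $\mathcal B_{2\gamma}(V)$ into at most $4^\sigma$ cubes of side $\gamma$. Two elements that fall into the same cube differ by an element of $\mathcal B_\gamma(V)$. Hence

$$Y\,|\mathcal B_\gamma([V,v])|\le4^\sigma|\mathcal B_\gamma(V)|\le Y^{1/2}|\mathcal B_\gamma(V)|.$$

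So each failure shrinks this set by a factor of at least $Y^{1/2}$. The set always contains $0$, and it starts with fewer than $Y^{\sigma/2}$ elements. □

**Theorem 4.1.** *Let $F$, $R$ and $C$ be as above. Suppose that $\nu$ integral vectors $b$ with $\|b\|\le R$ are presented one at a time, each possibly depending on the earlier answers. Algorithm 2 deterministically approximates every $C^{-1}b$ to within $R^{-10}$, using a total of*

$$(\nu+\sqrt m)\bigl(N\sqrt m+mN^{1-1/\omega}\bigr)\log^{O(1)}(NR)$$

*bit operations.*

*Proof.* There are fewer than $\nu+\sigma$ attempts. The matrix $V$ has $O(\sigma\log Y)=O(m\log R)$ nonzeros.

An attempt needs $O(1)$ lifts and products with $Z$ or $Z^T$, $m$ continued fraction computations, and the work in Lemmas 6 and 8. Since $\sigma^\omega\le N$ and $\log W=O((m/\sigma)\log R)$, it costs $(Nm/\sigma)\log^{O(1)}(NR)$ bit operations. □

## 5 The von Neumann Procedure

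The von Neumann Procedure (vNP) of [18] guarantees progress on one column. We need one that makes progress on all columns, using only about $\sqrt n$ products with the projection.

Let $M$ be an $n\times n$ matrix with $\|M\|\le1$. It will approximate the reflection in the null space of the rescaled matrix. We seek $u$ with

$$u\ge15e,\qquad |Mu|\le u+\tfrac12e. \tag{11}$$

Jiang, Kyng and Zöcklein [12] solve a related fixed-point equation for an explicitly known reflection, by randomized steps that favor the large coordinates. Our procedure also favors large coordinates, but it is deterministic and never forms $M$.

### 5.1 The procedure

Choose powers of two $\lambda=O(\log n)$ and $\Psi=O(n\lambda)$ with $\Psi\ge2000n\lambda$ and $\lambda\ge4(1+\log\Psi)$. Put $h=\lceil\sqrt n\rceil$ and $\eta=1/(4\Psi)$.

Each coordinate has a weight $\gamma_i$. It is *light* while $\gamma_i=h$, and *heavy* afterwards. The vector $u$ is an integral copy of $z$ that is updated lazily, and $v$ approximates $Mu$. Products with $M$ are computed to within $\Psi^{-10}$ and stored with $O(\log n)$ bits.

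**Algorithm 3** von Neumann Procedure($M$)

```
Initialize: z = u = v = 0, γ = h e
repeat λ/η times
    g = u − max{16e, |v|}                         ▷ record this u
    z_i = z_i − η γ_i g_i for all i
    for each i with z_i > γ_i do
        γ_i = 2γ_i; if i has just become heavy, compute and store M e_i
    for each heavy i with (z_i − u_i)² > 1 + γ_i n/Ψ do
        u_i = round(z_i); update v using M e_i    ▷ column step
    if the sum of (z_i − u_i)² over the light i exceeds n then
        u_i = round(z_i) for all light i; recompute v   ▷ full step
return the average of the recorded vectors u
```

### 5.2 Complexity of vNP

**Theorem 5.1.** *If $\|M\|\le1$, then Algorithm 3 returns a solution of (11) of norm at most $2\Psi$. It uses $O(\sqrt n\log n)$ approximate products of $M$ with integral vectors of norm at most $2\Psi$, and $\tilde O(n^2)$ further bit operations.*

*Proof.* Consider the potential

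$$E=\sum_i\Bigl(\frac{z_i^2}{\gamma_i}+\frac{\gamma_i-h}2\Bigr).$$

A doubling does not increase $E$. Indeed, the first term falls by $z_i^2/(2\gamma_i)>\gamma_i/2$, and the second rises by $\gamma_i/2$.

We show by induction that after $t$ iterations

$$E+\frac\eta2\sum_{j\le t}\|g^j\|^2\le269\,n\eta t,\qquad z\le\gamma. \tag{12}$$

Suppose that (12) holds so far. Then the heavy weights sum to at most $4E\le\Psi$. The two update rules therefore ensure $\|z-u\|^2\le3n$. Also $\|z\|\le\Psi$ and $\|u\|\le2\Psi$.

There are at most $n\lambda/\eta$ column steps, and each adds an error of at most $4\Psi^{-9}$ to $v$. Hence $\|v-Mu\|\le1/(8\Psi)$, and $\|v\|^2\le\|u\|^2+1$. In the next iteration,

$$\|u-g\|^2\le256n+\|v\|^2\le\|u\|^2+257n,$$

so $2u^Tg\ge\|g\|^2-257n$. Moreover, $2(z-u)^Tg\ge-\frac14\|g\|^2-12n$ and $\eta\gamma_i\le\frac14$. The update of $z$ thus changes $E$ by

$$-2\eta z^Tg+\eta^2\sum_i\gamma_ig_i^2\le-\frac\eta2\|g\|^2+269\,n\eta .$$

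This proves the first part of (12). It implies $\eta\|g\|^2\le\Psi$, and so $\eta|g_i|\le\frac12$. Hence $z_i\le2\gamma_i$ after the update, and one doubling restores $z_i\le\gamma_i$.

*Correctness.* The ratio $z_i/\gamma_i$ starts at $0$ and ends at most $1$. It changes by $-\eta g_i$ in each update, and it falls by at most $1$ in each of at most $\log\Psi$ doublings. Therefore $-\eta\sum_tg_i^t\le1+\log\Psi\le\lambda/4$. In other words, the average of the $g^t$ is at least $-\frac14e$.

Each coordinate of $G(u)=u-\max\{16e,|Mu|\}$ is a concave function of $u$, and $G(u^t)\ge g^t-\frac14e$. Hence the returned average satisfies $G(u)\ge-\frac12e$, which implies (11).

*Cost.* At most $\Psi/h=O(\sqrt n\log n)$ coordinates become heavy. By (12) and the Cauchy–Schwarz inequality, $\eta\sum_t\|g^t\|\le\sqrt{\lambda\Psi}$.

Between two full steps, the light part of $z$ moves by at least $\sqrt n/2$. In one iteration it moves by at most $\eta h\|g\|$. So there are $O(\sqrt{\lambda\Psi})=O(\sqrt n\log n)$ full steps.

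Between two column steps for the same $i$, the coordinate $z_i$ moves by at least $\frac12\sqrt{\gamma_in/\Psi}$, where $\gamma_i$ is the latest and largest weight. Apart from the first step for each $i$, the number of column steps is thus at most

$$2\sqrt{\Psi/n}\ \sum_t\eta\sum_{i\text{ heavy}}\sqrt{\gamma_i^t}\,|g_i^t|\le2\sqrt{\Psi/n}\,\sqrt\Psi\,\sqrt{\lambda\Psi}=O(n\log^2n).$$

There are also $O(n\log^2n)$ iterations. Each iteration and each column step takes $O(n)$ operations on $O(\log n)$-bit numbers. □

## 6 The column-wise rescaling von Neumann algorithm

### 6.1 Rescaling

Let $K$ be the least integer with $2^K\ge(\|Ae\|+1)/\epsilon$, so that $K=O(\ell)$. Let $R$ be a power of two with $\log R$ a sufficiently large constant multiple of $\ell$. In every round, each column is multiplied by $4$ or by $\frac14$.

**Algorithm 4** The column-wise rescaling algorithm

```
Initialize: x = d = e, y = 0
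for k = 0, ..., K−1 do
    D = diag(d),  F = 4^k A D,  C = I + R F Fᵀ
    u = von Neumann Procedure(M), where M = I − 2R Fᵀ C⁻¹ F
    compute w with ‖w − R C⁻¹ F u‖ ≤ R⁻⁹
    Δs = Fᵀ w,  Δx = u − Δs
    x = x + 2^k D Δx,  y = y + 8^k w
    for all i: d_i = 4 d_i if Δx_i ≥ Δs_i, and d_i = d_i/4 otherwise
if max(d) < 1 then return y, else return x/eᵀx
```

The matrix $F$ is integral and has the sparsity pattern of $A$. The eigenvalues of the symmetric matrix $RF^TC^{-1}F$ lie in $[0,1)$, so $\|M\|\le1$. No assumption on the rank of $A$ is needed.

**Lemma 10.** *Let $s=e+A^Ty$. After $k$ rounds, $\|Ax-Ae\|\le1$ and*

$$x_i\ge2^kd_i,\qquad s_i\ge2^k/d_i\qquad(1\le i\le n).$$

*Proof.* The claim holds for $k=0$. In round $k$, up to errors of norm at most $\frac14$, we have $\Delta x=\frac12(u+Mu)$ and $\Delta s=\frac12(u-Mu)$. By (11), both vectors are at least $-\frac12e$. Their sum is $u$, so $\max\{\Delta x_i,\Delta s_i\}\ge7$.

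The vector $s$ changes by $8^kA^Tw=2^kD^{-1}\Delta s$. If $\Delta x_i\ge\Delta s_i$, the new values therefore satisfy

$$x_i\ge8\cdot2^kd_i=2^{k+1}(4d_i),\qquad s_i\ge\tfrac12\cdot2^k/d_i=2^{k+1}/(4d_i).$$

The other case is symmetric.

Finally,

$$F\Delta x=C^{-1}Fu-FF^T(w-RC^{-1}Fu).$$

The singular value decomposition of $F$ gives $\|C^{-1}F\|\le\frac12R^{-1/2}$. Hence $\|F\Delta x\|\le\Psi R^{-1/2}+R^{-8}\le\frac12$. The vector $Ax$ changes by $2^{-k}F\Delta x$, and these changes have total norm at most $1$. □

### 6.2 Removing columns

As in [18], a coordinate is *must-be-zero* if it vanishes in every solution of (1). By the theorem of Goldman and Tucker, there is a $\tau>0$ such that each $i$ satisfies one of the following:

- (a) some solution $x^*$ of (1) has $x_i^*\ge\tau$;
- (b) some $y^*$ with $\|y^*\|\le1$ and $A^Ty^*\ge0$ has $(A^Ty^*)_i\ge\tau$.

Case (b) describes the must-be-zero coordinates. The algorithm of [18] restarts each time it removes columns. Here a single run identifies all of them.

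**Lemma 11.** *If $\epsilon<\tau$, then at termination the must-be-zero coordinates are exactly those with $d_i<1$.*

*Proof.* In case (a), $\tau s_i\le s^Tx^*=1$, so Lemma 10 gives $d_i\ge2^K\tau>1$. In case (b), $\tau x_i\le(Ax)^Ty^*\le\|Ae\|+1\le2^K\epsilon$, so $d_i\le\epsilon/\tau<1$. □

## 7 Complexity

**Theorem 7.1.** *Let $A$ be an integral $m\times n$ matrix with at most $N$ nonzeros, each at most $a$ in absolute value, where $m\le n\le N$ and $n\ge2$. Let $0<\epsilon\le\frac12$ and $\ell=\log(na/\epsilon)$. Algorithm 4 deterministically returns an $\epsilon$-solution of (1) or a solution of (2), using*

$$\bigl(nN+n^{3/2}N^{1-1/\omega}\bigr)\,\ell^{O(1)}$$

*bit operations.*

*Proof.* If $\max(d)<1$, then Lemma 10 gives $s>e$, that is, $A^Ty>0$. Otherwise $x>0$ and $e^Tx\ge2^K$. Then $\|Ax\|/e^Tx\le(\|Ae\|+1)/2^K\le\epsilon$.

In each round, Theorem 5.1 asks for $O(\sqrt n\log n)$ products with $M$. Each requires multiplications by $F$ and $F^T$ and one system with matrix $C$. One more system gives $w$, because $(\lambda/\eta)u$ is integral.

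Our choice of $R$ ensures $\|F\|^2\le R$ and bounds the norm of every right-hand side by $R$. It also makes the accuracy $R^{-10}$ of Theorem 4.1 sufficient. So a round costs

$$\Bigl(n^2+\sqrt n\,\bigl(N\sqrt m+mN^{1-1/\omega}\bigr)\Bigr)\ell^{O(1)}$$

bit operations, and there are $O(\ell)$ rounds. □

The same bound holds for bounded linear optimization problems.

**Corollary 7.2.** *Let $A$ be as in Theorem 7.1. Let $b$, $c$ and $\rho\ge1$ be integral, with entries at most $a$ in absolute value. Suppose that $\min\{c^Tx:Ax=b,\ e^Tx\le\rho,\ x\ge0\}$ is feasible, with optimal value $\mathrm{OPT}$. Within the bound of Theorem 7.1, one can deterministically find $x\ge0$ with*

$$\|Ax-b\|\le\epsilon,\qquad e^Tx\le\rho+\epsilon,\qquad c^Tx\le\mathrm{OPT}+\epsilon.$$

*Proof.* For a dyadic $\mu$ with $|\mu|\le a^2+1$, consider the von Neumann problem in the variables $(x,x_0,t_1,t_2)$ with equations

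$$Ax=bx_0,\qquad e^Tx+t_1=\rho x_0,\qquad c^Tx+t_2=\mu x_0 .$$

After clearing the denominator of $\mu$, its matrix is integral and has $O(N)$ nonzeros.

A solution of the alternative system proves $\mu<\mathrm{OPT}$. On the other hand, for a small constant $\kappa$, the last two equations force $x_0=\Omega(a^{-2})$ in every $(\kappa\epsilon/a^2)$-solution. Dividing by $x_0$ then gives $x\ge0$ that meets the first two requirements and has $c^Tx\le\mu+\epsilon/2$. Bisection on $\mu$ finishes in $O(\ell)$ steps. □

## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *Proceedings of SODA*, 2025.

[2] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

[3] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153:687–713, 2015.

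[4] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1), 2021.

[5] D. Dadush, L. A. Végh, and G. Zambelli. Rescaling algorithms for conic feasibility. *Mathematics of Operations Research*, 45:732–754, 2020.

[6] G. B. Dantzig. An ε-precise feasible solution to a linear program with a convexity constraint in 1/ε² iterations independent of problem size. Technical Report SOL 92-5, Stanford University, 1992.

[7] J. Demmel, I. Dumitriu, and O. Holtz. Fast linear algebra is stable. *Numerische Mathematik*, 108:59–91, 2007.

[8] J. D. Dixon. Exact solution of linear equations using p-adic expansions. *Numerische Mathematik*, 40:137–141, 1982.

[9] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. In *Proceedings of ISSAC*, 2007.

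[10] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[11] M. Ghadiri, R. Peng, and S. S. Vempala. The bit complexity of efficient continuous optimization. arXiv:2304.02124, 2023.

[12] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[13] J. A. Kelner. Solving linear systems in Õ(mn log(κ/ε)) bit operations. arXiv:2609.38101, 2026.

[14] P. Kirchner, T. Espitau, and P.-A. Fouque. Towards faster polynomial-time lattice reduction. In *Proceedings of CRYPTO*, 2021.

[15] H. Koy and C. P. Schnorr. Segment LLL-reduction of lattice bases. In *Cryptography and Lattices*, LNCS 2146, 2001.

[16] Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[17] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

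[18] D. Li, C. Roos, and T. Terlaky. A polynomial column-wise rescaling von Neumann algorithm. ISE Technical Report 15T-010, Lehigh University, 2015.

[19] A. Neumaier and D. Stehlé. Faster LLL-type reduction of lattice bases. In *Proceedings of ISSAC*, 2016.

[20] A. Novocin, D. Stehlé, and G. Villard. An LLL-reduction algorithm with quasi-linear time complexity. In *Proceedings of STOC*, 2011.

[21] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[22] J. Peña and N. Soheili. Solving conic systems via projection and rescaling. *Mathematical Programming*, 166:87–111, 2017.

[23] R. Peng and S. S. Vempala. Solving sparse linear systems faster than matrix multiplication. In *Proceedings of SODA*, 2021.

[24] K. Ryan and N. Heninger. Fast practical lattice reduction through iterated compression. In *Proceedings of CRYPTO*, 2023.

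[25] A. Schönhage. Factorization of univariate integer polynomials by Diophantine approximation and an improved basis reduction algorithm. In *Proceedings of ICALP*, 1984.

[26] A. Schönhage. Fast reduction and composition of binary quadratic forms. In *Proceedings of ISSAC*, 1991.

[27] M. Seysen. Simultaneous reduction of a lattice basis and its reciprocal basis. *Combinatorica*, 13:363–376, 1993.
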